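# Late Payments Compute: Repayment Rules and Undecidable Default in Networks of Recurring Debts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of debts with due dates, a bank that cannot pay carries its arrears forward, and its later income is divided between old and new creditors. We show that when debts recur periodically, this mechanism can carry out arbitrary computations, without derivatives or default costs. Under the proportional rule of Eisenberg and Noe with exact arithmetic, every effectively open subset of $[0,1]^d$ arises as the set of initial cash positions of $d$ banks for which a designated bank eventually defaults. In one fixed network, the least cash that one bank must hold to protect another is Chaitin's uncomputable number $\Omega$.

We then classify the repayment rules that depend only on a bank's current spell in arrears. *Queue rules*, which pay in order of due date and split ties by a fixed monotone formula, are the only ones under which extra cash never endangers a safe bank. With recurring debts, predicting default is PSPACE-hard for every other rule, and is in NP for queue rules whose formula is piecewise linear and efficiently computable.

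Finally, in the Interval Debt Model, where payments are scheduled freely, Bankruptcy Minimization with recurring debts is undecidable. One permitted bankruptcy suffices for fractional payments, and five suffice for integer or all-or-nothing payments. Without recurrence, the fractional problem is strongly NP-complete with 19 banks and one bankruptcy. This settles the fractional case of a question of Friedetzky, Kutner, Mertzios, Stewart and Trehan.

## 1 Introduction

A stress test asks whether a given bank will miss a payment, and how much cash would prevent this. If all debts fall due together and are repaid proportionally, linear programming answers both questions. To study debts that fall due at different times, Friedetzky, Kutner, Mertzios, Stewart and Trehan [1] introduced the *Interval Debt Model* (IDM). In it, a bank that misses a deadline continues to operate but may not withhold cash from its creditors. They found that a constant number of banks, some of them late, can encode an NP-complete problem, and asked how far this phenomenon extends. We determine how much computational power late payment has, and which repayment rules give it that power.

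**Financial networks.** The single-date model of Eisenberg and Noe [2] is monotone: more cash for one bank never harms another. Its lattice structure extends to other monotone payment rules [3, 4]. Credit default swaps destroy monotonicity, and can be used to build circuits [5] and exponentially long sequences of defaults [6]. For ordinary debts, PSPACE-hardness is known for reconfiguring a network by debt swaps [7].

Eisenberg and Noe proposed multiple clearing dates as an extension, and several such models now exist [8, 9, 10]. Our proportional dynamics are the discrete-time dynamics of Banerjee, Bernstein and Feinstein [10], who show that the timing of obligations affects who defaults. If no new debts fall due after the first date, optimal proportional clearing reduces to linear programming [11]. Papachristou, Banerjee and Kleinberg [12] show, in a closely related model, that convexity is lost once relative liabilities vary over time. We know of no earlier undecidability result for these models or for the IDM.

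**Computation in dynamical systems.** Piecewise-linear recurrences can simulate Turing machines [13, 14]. We borrow their programming techniques, together with Minsky's counter machines [15]. Priorities are known to yield undecidability in Petri nets [16] and queueing networks [17], and we use the IDM's ban on withholding as a zero test in the same spirit. What is new here is the realization of memory, negation and exact arithmetic by unconditional debts.

**Contributions.** We prove three groups of results.

1. With recurring debts and exact arithmetic, proportional clearing is universal (Theorem 1). Default of a designated bank is undecidable, and neither its probability nor the cash needed to prevent it is computable (Corollary 1). Over a finite horizon, choosing a cash injection for a single bank is NP-hard on a fixed number of banks (Theorem 2).
2. Among rules that depend only on the current spell in arrears, every rule that is not a queue rule is non-monotone and makes default prediction with recurring debts PSPACE-hard (Theorem 3). This includes seniority rules and proportional division rounded to whole cents. Queue rules are monotone, and under a mild condition on ties the problem is in NP (Theorem 6).
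3. In the IDM, Bankruptcy Minimization with recurring debts is undecidable in all three payment variants, on a fixed number of banks (Theorems 4 and 5). For finite instances, [1] proves weak NP-completeness with 32 banks and 16 bankruptcies, and asks about unary encoding. For fractional payments we prove strong NP-completeness with 19 banks and one bankruptcy. The case of no bankruptcies is polynomial [1], so the threshold is exact.

Section 2 sets up the model, Section 3 contains the proofs, and Section 4 lists open problems.

## 2 The model

### 2.1 An illustrative example

Write $u\to w:a@t$ for a debt of €$a$ from $u$ to $w$ due at time $t$. Suppose that $Z$ has ample cash, the other banks have none, and the debts are

$$W\to R:3@1,\qquad R\to N:3@1,$$
$$Z\to W:3@2,\qquad Z\to R:3@2,\qquad R\to P:6@2,\qquad P\to Z:4@2 .$$

Nothing is paid at time 1. At time 2, bank $R$ receives €6 and faces claims of €3 and €6. Proportional division gives €4 to $P$, which meets its own debt.

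Now give $W$ a bailout of €3. Then $N$ is paid in full at time 1. At time 2, bank $R$ has only €3 for $P$, so $P$ defaults. The bailout has harmed $P$.

In both cases $R$ ends with arrears of €3, but the division of those arrears records when its income arrived. Our constructions use this record as memory. If $R$ paid its oldest debt first, $P$ would receive €3 in both cases and no record would remain.

### 2.2 Formal setting

An *instance* has a finite set of banks, initial cash $c_v^0\ge0$ for each bank $v$, and a list of debts $u\to w:a@[t_1,t_2]$. Such a debt may be paid from time $t_1$ and is due at time $t_2$. It is *dated* if $t_1=t_2$. Times are positive integers and amounts are rational, all written in binary. Debts of amount zero are omitted.

A *finite* instance has finitely many debts, as in [1]. A *recurring* instance is given by integers $t_0,\Pi$ and two finite lists of debts. Those in the first list have $t_1\le t_0$ and occur once. Those in the second have $t_0<t_1\le t_0+\Pi$ and are repeated every $\Pi$ steps forever.

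### 2.3 Schedules

A *schedule* specifies a non-negative payment on each debt at each time. Payments at one time are simultaneous, so income can be forwarded at once. A bank's *arrears* after time $t$ are the unpaid parts of its debts due at or before $t$. Following [1], a schedule is *valid* if:

- no debt is overpaid or paid before its interval begins;
- no bank has negative cash after any time step;
- no bank *withholds*, that is, has both positive cash and positive arrears after a time step.

A bank *defaults*, or is *bankrupt*, if it ever has arrears. Payments are rational in the FP variant and integral in the PP variant. In the AoN variant each debt is paid in one piece. We use AoN only with €1 debts and integer cash, where it coincides with PP.

### 2.4 Repayment rules

If all debts are dated, validity forces each bank to pay as much as it can. It remains to say how a bank in arrears divides that sum.

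A *history* is a sequence $(E_1,m_1),\dots,(E_r,m_r)$. Each $E_\tau$ is a possibly empty list of debts, and each $m_\tau\ge0$ is a sum of money. A debt is described by its amount and an optional label, such as a seniority class. Writing $|E|$ for the total amount of $E$, we require

$$m_1+\dots+m_\tau<|E_1|+\dots+|E_\tau|\qquad(1\le\tau\le r).$$

A history describes an unbroken spell in arrears: at step $\tau$, the debts $E_\tau$ fall due and the bank pays out $m_\tau$.

**Definition 1.** A *repayment rule* $\rho$ assigns to every history a division of $m_r$ among its debts. Together with the divisions for the prefixes, this must overpay no debt. The inputs and outputs of a rule are either all rational or all integral. A *$\rho$-schedule* is a valid schedule in which every bank left in arrears at a time step divides its payment as $\rho$ prescribes for its current spell.

The *proportional rule* divides $m_r$ in proportion to the unpaid parts of the debts. The payments at each time then form an Eisenberg–Noe clearing vector, with cash and unpaid debts carried forward as in [10, Section 3].

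**Definition 2.** A *queue rule* pays nothing on a debt until all debts with earlier due dates are paid in full. Moreover, once a total of $x$ has been paid on the list $E$ of debts of one date, those debts have received amounts $\varphi(E,x)$, where $\varphi$ is a fixed function, coordinatewise non-decreasing in $x$.

For example, $\varphi$ may be proportional division. The proportional rule and rational queue rules extend by continuity to real sums, and for these rules we allow real cash and payments.

### 2.5 Problem definitions

> **Default($\rho$)**
> *Instance:* an instance with dated debts, and a bank $z$.
> *Yes-instance:* $z$ defaults in some $\rho$-schedule.

> **Bankruptcy Minimization** [1]
> *Instance:* an instance and an integer $k$.
> *Yes-instance:* some valid schedule has at most $k$ bankrupt banks.

Call $\rho$ *monotone* if increasing initial cash never turns a no-instance of Default($\rho$) into a yes-instance. Table 1 summarizes the results for these problems.

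| Problem | Instances | Result |
|---|---|---|
| Default, proportional rule | recurring | undecidable (Cor. 1) |
| Default, any rule that is not a queue rule | recurring | PSPACE-hard (Thm 3) |
| Default, queue rule with efficient piecewise-linear $\varphi$ | recurring | in NP (Thm 6) |
| FP Bankruptcy Minimization, $k=1$ | finite, 19 banks | strongly NP-complete (Thm 4) |
| FP Bankruptcy Minimization, $k=1$ | recurring | undecidable (Thm 4) |
| PP and AoN Bankruptcy Minimization, $k=5$ | recurring | undecidable (Thm 5) |

*Table 1. Summary of results.*

### 2.6 Discussion of the model

Each of our hard instances of Default($\rho$) has exactly one $\rho$-schedule. The lower bounds therefore do not depend on any choice among clearing vectors.

Theorem 1 needs exact division and exactly specified amounts, and we make no claim that it survives rounding. Theorem 3 applies to rules that round, and Theorem 5 uses only whole euros. A rule that always treats equal unpaid claims equally is not a queue rule, and neither is a rule that prefers new senior debt to old junior debt.

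## 3 Our results

Each construction is a sequence of *blocks* occupying consecutive time steps, and contains a bank $Z$ with ample cash. The total that $Z$ owes in one block is bounded. So is the cash held by the other banks between blocks, in the schedules we describe. We give $Z$ more than the sum of these bounds, so it can always pay on time. Other banks start without cash unless we say otherwise.

In Sections 3.1 and 3.2, the due and overdue debts among banks other than $Z$ form an acyclic digraph at every time. Validity and the rule then determine the payments in topological order. By induction on time, the schedule we describe is the only $\rho$-schedule.

### 3.1 Hardness results for the proportional rule

A set $\mathcal O\subseteq[0,1]^d$ is *effectively open* if it is the union of a computable sequence of balls $\{\gamma\in[0,1]^d:\|\gamma-p\|_1<\varepsilon\}$. Without loss of generality, $p\in[0,1)^d$ and $\varepsilon\in[0,1)$ are dyadic.

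**Theorem 1.** *For every effectively open $\mathcal O\subseteq[0,1]^d$ there is a recurring instance with dated debts and banks $W_1,\dots,W_d,z$ with the following property. If the $W_i$ have initial cash $\gamma\in[0,1]^d$, then the proportional schedule is unique, and:*

- *if $\gamma\notin\mathcal O$, then $z$ never defaults;*
- *if $\gamma\in\mathcal O$, then $z$ has arrears of €1 at some time in all but finitely many periods.*

We first show that debts can execute programs. Let $w^+=\max(w,0)$ and $\operatorname{sat}(w)=\min(w^+,1)$. A *program* has read-only inputs $\gamma_i\in[0,1]$ and finitely many variables, initially zero. Its instructions are

$$y\leftarrow\operatorname{sat}\Big(\theta+\sum_i\alpha_iy_i\Big)\qquad\text{and}\qquad\text{report }y,$$

where $\theta,\alpha_i$ are rational and the $y_i$ are variables or inputs. A program consists of a finite *prologue*, optionally followed by a finite *loop* that is repeated forever.

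**Lemma 1.** *For every program there is an instance with dated debts and banks $W_1,\dots,W_d,z$ such that, when each $W_i$ starts with $\gamma_i$, the proportional schedule is unique. In it, $z$ has arrears equal to the reported value after one time step of each report, and has none otherwise. The instance is recurring if the program has a loop, and finite otherwise. Its banks, its amounts and the number of steps per instruction can be fixed in advance from the set of distinct instructions.*

*Proof.* A *register* $j$ consists of banks $R_j,P_j,N_j$. It *stores* $x_j\in[0,1]$ if:

- $R_j$ has no cash, and has arrears $x_j$ to $N_j$ and $1-x_j$ to $P_j$;
- $P_j$ holds $x_j$, $N_j$ holds $1-x_j$, and neither has arrears.

To store 0 initially, give $N_j$ €1 and add the debt $R_j\to P_j:1@1$. A further bank $B$ has neither cash nor arrears between blocks. Put $g(y)=y/(y+2)$.

**Claim 1.** *Let $I,J$ be disjoint sets of registers not containing $j$, let $\theta$ be rational, and let $w=\theta+\sum_{i\in I}x_i-\sum_{i\in J}x_i$. A block of four steps sets $x_j$ to $g(w^+)$ and preserves all other registers.*

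*Proof.* Let $a=\theta+|I|$, so that $w\le a$. If $a<0$ then $w^+=0$, and we may take $I=J=\emptyset$ and $\theta=0$ instead. Let $\mathcal G=\{N_i:i\in I\}\cup\{P_i:i\in J\}$. The block has the following debts.

| Step | Debts due |
|---|---|
| 1 | $Z\to R_j:1$ |
| 2 | $G\to B:1$ for each $G\in\mathcal G$; $\ B\to R_j:a$; $\ R_j\to N_j:a$ |
| 3 | $Z\to G:1$ for each $G\in\mathcal G$; $\ Z\to B:a$; $\ Z\to R_j:1$; $\ R_j\to P_j:2$ |
| 4 | $B\to Z:\lvert\mathcal G\rvert$; $\ N_j\to Z:a$; $\ P_j\to Z:2$ |

At step 1, $R_j$ clears its arrears, leaving $P_j$ and $N_j$ with €1 each.

At step 2, every $G\in\mathcal G$ pays all its cash to $B$, which receives

$$\sum_{i\in I}(1-x_i)+\sum_{i\in J}x_i=a-w.$$

Put $y=w^+$. Then $B$ pays $a-y$ to $R_j$, which forwards it to $N_j$. Both $B$ and $R_j$ are left with arrears $y$.

At step 3, every $G$ clears its arrears and regains its former cash. Bank $B$ pays $y$ and is left with $|\mathcal G|$. So $R_j$ has $y+1$ to meet claims of $y$ from $N_j$ and $2$ from $P_j$. The proportional rule leaves arrears $g(y)$ to $N_j$ and $1-g(y)$ to $P_j$. Now $N_j$ holds $1+a-g(y)$ and $P_j$ holds $2+g(y)$.

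After step 4, bank $B$ is empty and register $j$ stores $g(y)$. The debts not involving $Z$ are acyclic throughout, since $j\notin I\cup J$. ∎

The block distorts the value it stores, but a second application undoes the distortion. For $0\le y\le K-2$,

$$K-2-Kg(y)=\frac{2(K-2-y)}{y+2}\ge0,\qquad g\big(K-2-Kg(y)\big)=\frac{K-2-y}{K}.\tag{1}$$

Choose an integer $K\ge3$ divisible by the denominators of all the $\alpha_i$, and so large that every affine form in the program is at most $K-2$ on the unit cube. Represent a variable $y\in[0,K-2]$ by several registers, each storing $x=(K-2-y)/K$. Then

$$\alpha y=\alpha(K-2)-(\alpha K)x,$$

and $\alpha K$ is an integer. With enough copies of each variable, every affine form $w$ in the program therefore has the shape required by Claim 1.

To assign $w^+$ to a variable, first write $g(w^+)$ into $K$ scratch registers. Then apply Claim 1 to each register of the target, with $\theta=K-2$, $I=\emptyset$ and $J$ the scratch registers. By (1), the target now represents $w^+$. The instruction $y\leftarrow\operatorname{sat}(w)$ is carried out with two auxiliary variables:

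$$y'\leftarrow w^+,\qquad y''\leftarrow(w-1)^+,\qquad y\leftarrow(y'-y'')^+.$$

At the start we assign 0 to every variable in this way. The bank $W_i$ holds $\gamma_i$, so it can serve as a member $P_i$ of $\mathcal G$. We use it to assign $1-\gamma_i$ to a variable, through which the program then reads $\gamma_i$.

To report $y$, use the block for the form $w=y$, with $B\to R_j$ and $R_j\to N_j$ replaced by $B\to z$ and $z\to Z$. Delete the other debts involving register $j$. Then $z$ has arrears $y$ after step 2 and none after step 3. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to write a program. A dyadic number is loaded into a variable $y$ by $y\leftarrow0$, followed by $y\leftarrow y/2$ or $y\leftarrow(y+1)/2$ for each binary digit, least significant first.

Counter machines simulate Turing machines [15]. So there is a deterministic counter machine that runs forever and, for each ball of $\mathcal O$ in turn, emits the commands that load $p_1,\dots,p_d,\varepsilon$, followed by a command *test*. One pass through our loop performs one transition of this machine.

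The control state is held in Boolean variables, and a counter with value $c$ is held as $x=2^{-c}$. The prologue sets their initial values. Halving and doubling change the counter, and $\operatorname{sat}(2x-1)$ indicates whether $c=0$. Negation and disjunction are $\operatorname{sat}(1-b)$ and $\operatorname{sat}(b+b')$. We can therefore compute the next state and, for each counter operation or command, a bit $b$ saying whether it is to be performed. The assignment "if $b=1$ then $y\leftarrow y'$" is

$$y\leftarrow\operatorname{sat}\big(\operatorname{sat}(y'+b-1)+\operatorname{sat}(y-b)\big),$$

with nested expressions evaluated in auxiliary variables. If $b$ is the bit for *test*, the loop ends with

$$h\leftarrow\operatorname{sat}\Big(\varepsilon-\sum_i\big(\operatorname{sat}(\gamma_i-p_i)+\operatorname{sat}(p_i-\gamma_i)\big)+b-1\Big),\qquad H\leftarrow\operatorname{sat}(2H+h),\qquad\text{report }H.$$

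Here $h>0$ exactly when a ball containing $\gamma$ is being tested. If $\gamma\notin\mathcal O$, then $H$ remains 0. Otherwise $H$ becomes positive, at least doubles in each pass until it reaches 1, and stays there. ∎

Chaitin's number $\Omega\in(0,1)$ is the limit of a computable increasing sequence of dyadic rationals, but no algorithm approximates it to arbitrary prescribed accuracy [18]. Taking $\mathcal O=[0,\Omega)$ gives the following.

**Corollary 1.** *There is a fixed recurring instance with banks $W$ and $z$ such that, under the proportional rule, if $W$ starts with $\gamma\in[0,1]$ then $z$ avoids default exactly when $\gamma\ge\Omega$. For uniformly random $\gamma$, the probability that $z$ defaults is $\Omega$. Given a dyadic $\gamma$, it is undecidable whether $z$ defaults.*

The last statement holds because a decision procedure would compute $\Omega$ by bisection. Lemma 1 also has consequences over a finite horizon.

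**Theorem 2.** *Given a finite instance with dated debts and banks $W,z$, it is NP-hard to decide whether some initial cash $\gamma\in[0,1]$ at $W$ prevents the default of $z$ under the proportional rule. This holds for a fixed set of banks and a fixed finite set of amounts.*

*Proof.* We reduce from Subset Sum with positive integers $a_1,\dots,a_n$ and target $b$. Choose $L$ with $b,\sum_ia_i<2^L$. The program sets $x\leftarrow\gamma$ and then, for $i=1,\dots,n$:

1. sets $\beta\leftarrow\operatorname{sat}(3x-1)$ and then $x\leftarrow\operatorname{sat}(3x-2\beta)$;
2. reports $\min(\beta,1-\beta)=\beta-\operatorname{sat}(2\beta-1)$;
3. computes $w=\beta a_i/2^L$ from $w=0$ by $L$ instructions $w\leftarrow w/2$ or $w\leftarrow(w+\beta)/2$;
4. sets $s\leftarrow s+w$.

Finally it loads $w=b/2^L$ and reports $\operatorname{sat}(s-w)$ and $\operatorname{sat}(w-s)$.

If all reports are zero, the successive values $\beta_i$ are Boolean and $\sum_i\beta_ia_i=b$. Conversely, any Boolean solution is produced by $\gamma=\sum_i2\beta_i3^{-i}$. The program has $O(nL)$ instructions drawn from a fixed set, so Lemma 1 applies. ∎

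Removing large coefficients digit by digit is a standard device; see, for example, [19].

### 3.2 Hardness results for all rules other than queue rules

**Theorem 3.** *If $\rho$ is not a queue rule, then $\rho$ is not monotone, and Default($\rho$) is PSPACE-hard on recurring instances.*

*Proof.* Given a history $h=(E_1,m_1),\dots,(E_r,m_r)$, put $M=\sum_\tau m_\tau$ and $D_\tau=|E_1|+\dots+|E_\tau|$. Consider a bank with no cash or arrears whose debts $E_\tau$ fall due at times $\tau=1,\dots,r$. Its income is *late* if it receives $m_\tau$ at each time $\tau$, and *early* if it receives all of $M$ at time 1.

**Claim 2.** *For some history, some debt has received strictly more by time $r$ with late income than with early income.*

*Proof.* Let $\varphi(E,x)$ be the division that $\rho$ assigns to the one-term history $(E,x)$, and let $\varphi(E,|E|)$ be payment in full. Let $s$ be least with $D_s>M$. With early income, the bank pays $E_1,\dots,E_{s-1}$ in full. It enters arrears at time $s$, pays $\varphi(E_s,M-D_{s-1})$, and pays nothing afterwards. With late income, its spell in arrears is $h$.

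Suppose the two outcomes agree for every history. The histories $(E,x),(\emptyset,x'-x)$ show that $\varphi$ is non-decreasing. Then $\rho$ is the queue rule of $\varphi$, a contradiction. So the outcomes differ for some history. Both distribute $M$ in total, and the claim follows. ∎

Fix such a history and such a debt $e$, of amount $A$. Say that $e$ receives $a$ with early income and $a+\delta$ with late income, where $\delta>0$. Fix an integer $K\ge M/\delta$.

A register $j$ now consists of banks $R_j$ and $P_j$. It is *empty* if neither has cash or arrears. It *stores the bit $b$* if:

- $R_j$ has no cash and total arrears $D_r-M$, of which $A-a-b\delta$ is owed to $P_j$ and the rest to $Z$;
- $P_j$ holds $b\delta$ and has no arrears.

The simultaneous debts $Z\to R_j:D_r-M$ and $P_j\to Z:A-a$ empty a register that stores a bit. We keep every Boolean variable in $K$ registers.

Let $J$ consist of all the registers of some set of variables, and let $j\notin J$ be empty. Consider the following block, in which $B$ starts without cash or arrears.

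| Step | Debts due |
|---|---|
| $1$ | $P_i\to B:\delta$ for $i\in J$; $\ B\to R_j:M$ |
| each $\tau=1,\dots,r$ | $Z\to B:m_\tau$; the debts $E_\tau$, owed by $R_j$, with $e$ owed to $P_j$ and the others to $Z$ |
| $r+1$ | $Z\to P_i:\delta$ for $i\in J$; $\ B\to Z:\lvert J\rvert\delta$; $\ P_j\to Z:a$ |

If all the input variables are 0, then $B$ receives and forwards exactly $m_\tau$ at step $\tau\le r$. So $R_j$ has late income and $P_j$ receives $a+\delta$. If some input is 1, then $B$ receives at least $K\delta\ge M$ at step 1. So $R_j$ has early income and $P_j$ receives $a$. In both cases step $r+1$ restores the inputs and empties $B$. Register $j$ then stores the NOR of the inputs.

To *report* register $i$, use $P_i\to z:\delta$ and $z\to Z:\delta$ at one step, and $Z\to P_i:\delta$ at the next. This preserves the register, and $z$ defaults exactly if the bit is 0.

One block with $J=\emptyset$, followed by a report, is thus a no-instance. Giving $B$ initial cash $M$ makes the income of $R_j$ early and produces a yes-instance. Hence $\rho$ is not monotone.

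For hardness, we reduce from the following problem: given a NOR circuit $F:\{0,1\}^n\to\{0,1\}^n$, is the first bit of $F^k(1,\dots,1)$ zero for some $k\ge1$? This is PSPACE-hard, since $F$ can be the step function of a polynomial-space machine, coded so that the initial configuration is all ones and the first bit is zero exactly on acceptance.

The one-off debts write 1 into every register, using $J=\emptyset$. In each period we evaluate the gates in order, emptying each register before writing it. We then copy the outputs to the inputs by double negation and report the first bit. The history $h$ is fixed, so the instance has polynomial size. It is a yes-instance exactly when the circuit is. ∎

### 3.3 Hardness results for Bankruptcy Minimization

We now drop the repayment rule and allow any valid schedule.

A *verifier* is a prologue, optionally followed by a loop, acting on registers $x_1,\dots,x_n$. Values are rationals in $[0,1]$ in the FP variant, and bits in the PP variant. A *literal* is $x_j$ or $1-x_j$. There are two basic instructions.

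- $\mathrm{guess}(j)$ gives $x_j$ an arbitrary value.
- $\mathrm{check}(\ell_1,\dots,\ell_s;\theta)$ passes if $\sum_i\ell_i\ge\theta$. The literals are distinct and $\theta\in\{0,\dots,s\}$.

The verifier *accepts* if some sequence of guesses passes every instruction. A register $x$ is copied by guessing $x'$ and checking $x+(1-x')\ge1$ and $x'+(1-x)\ge1$. With copies, we can impose any satisfiable linear inequality with rational coefficients. We assume that every register is guessed at the start of the prologue. By copying out and back, we also assume that the loop, if present, guesses every register.

Register $j$ has banks $U_j,P_j,N_j$, in a variation on the variable gadgets of [1]. A guess takes two steps: the first closes the previous value, if any, and the second opens the new one. A finite verifier ends with a step that closes all values. A value opened at $t$ and closed at $t'$ has the debts

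$$Z\to U_j:1@t,\qquad U_j\to P_j:1@[t,t'],\qquad U_j\to N_j:1@[t,t'],$$
$$Z\to U_j:1@t',\qquad P_j\to Z:1@t',\qquad N_j\to Z:1@t'.$$

The bank of the literal $x_j$ is $P_j$, and that of $1-x_j$ is $N_j$. In a block ending at step $\tau'$, a literal with bank $G$ *backs* a bank $C$ *from step* $\tau$ if we add $G\to C:1@[\tau,\tau']$ and $Z\to G:1@\tau'$.

**Lemma 2.** *A valid schedule in which $Z$ and the register banks are never bankrupt determines values for all guesses, such that a backing literal pays at most its value before the last step of its block. Conversely, for any values of the guesses, the register banks can meet all their debts while each backing literal pays any amount up to its value before the last step.*

*Proof.* Let $x_j$ be the amount paid on $U_j\to P_j$ before time $t'$. During $[t,t'-1]$ the bank $U_j$ has only €1, so it pays at most $1-x_j$ to $N_j$. Completed backings and closed values have no net effect on $P_j$ or $N_j$. In the current backing, the euro from $Z$ arrives only at the last step. This gives the bound.

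Conversely, let $U_j$ pay $x_j$ and $1-x_j$ at time $t$, and the rest at $t'$. Each literal's bank then holds its value between blocks, and completes a backing with the euro from $Z$. ∎

There are two further banks $C$ and $C'$. Below, times are counted from the start of a block. A check takes two steps: each literal backs $C$ from step 1, and $C$ owes $Z$ the amounts $\theta@1$ and $(s-\theta)@2$. If $C$ starts without cash, Lemma 2 shows that it can pay on time only if the check passes. If the check passes, it can do so, and it ends without cash.

**Theorem 4.** *In the FP variant, Bankruptcy Minimization with $k=1$ and all debts equal to €1 is:*

*(a) strongly NP-complete on finite instances with 19 banks;*

*(b) undecidable on recurring instances with a fixed number of banks.*

*Proof.* Larger integer debts can be split into €1 debts with the same interval, so we use them freely. Add a bank $v$, and begin the instance with $v\to Z:1@1$ and $Z\to v:1@2$. Then $v$ is bankrupt in every valid schedule, so $k=1$ requires all other banks to pay on time.

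We add an instruction $\mathrm{choice}(\ell_1,\ell_2,\ell_3)$ on distinct literals. It passes if $\ell_3=1$ or $\ell_1+\ell_2+\ell_3\ge2$. Its block has three steps. The literals $\ell_1,\ell_2$ back $C$ from step 1, and $\ell_3$ backs $C'$ from step 2. The other debts are

$$Z\to v:2@1,\ 2@3;\qquad v\to Z:1@1;\qquad v\to C:2@[1,3];\qquad v\to C':1@[2,3];$$
$$C\to Z:2@1,\ 2@3;\qquad C'\to Z:1@2,\ 1@3.$$

**Claim 3.** *Suppose $v,C,C'$ start the block without cash or arrears. If only $v$ is ever bankrupt, then the instruction passes and all three end without cash or arrears. If the instruction passes, the block can be scheduled in this way.*

*Proof.* Suppose only $v$ is bankrupt. By Lemma 2, it pays at least $2-\ell_1-\ell_2$ to $C$ at step 1 and at least $1-\ell_3$ to $C'$ at step 2. It has no income at step 2. So if $\ell_3<1$, it holds cash after step 1. As it does not withhold, it has already paid $Z$. Hence

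$$1+(2-\ell_1-\ell_2)+(1-\ell_3)\le2,$$

and the instruction passes. Over the block, $v$ receives €4 and owes €4. Its final cash therefore equals its final arrears, and both are zero since it does not withhold. It follows that $C$ and $C'$ also end without cash.

Conversely, if $\ell_3=1$, let $v$ pay €2 to $C$ at step 1, and let the bank of $\ell_3$ pay €1 to $C'$ at step 2. Then $v$ is late with $Z$ but has no cash. Otherwise $\ell_1+\ell_2+\ell_3\ge2$, and we let each literal pay its value as early as possible. Bank $v$ pays €1 to $Z$ and $2-\ell_1-\ell_2$ to $C$ at step 1, and has enough left to pay $1-\ell_3$ to $C'$ at step 2. In both cases everything outstanding is settled at step 3. ∎

By induction over the blocks, we obtain a yes-instance exactly when the verifier accepts. If $x'$ is a copy of $x$, then $\mathrm{choice}(x,x',1-x)$ passes exactly when $x\in\{0,1\}$. So a verifier can force a register to be Boolean.

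For (a), take a Subset Sum instance as in Theorem 2 and use registers $\beta,w,s,x,x'$. Start with $s=0$. For each $i$, guess a Boolean $\beta$ and compute $w=\beta a_i/2^L$ digit by digit. To perform $w\leftarrow(w+\beta)/2$, guess $x,x'$, check $x=x'$ and $x+x'=w+\beta$, and copy $x$ to $w$. The updates $w\leftarrow w/2$ and $s\leftarrow s+w$ are done in the same way. Finally set $\beta=1$, compute $w=b/2^L$, and check $s=w$. Each equation is a pair of checks on distinct literals.

This verifier accepts exactly when some subset sums to $b$. The instance has the 15 register banks and $Z,v,C,C'$. It has $O(nL)$ time steps and bounded initial cash, so the hardness is strong. Membership in NP is from [1].

For (b), take the program for $\mathcal O=[0,\Omega)$, and let its prologue load a given dyadic $\gamma$ digit by digit. Replace each report by a check that the reported value is zero. Consider an assignment $y\leftarrow\operatorname{sat}(w)$, where $|w|\le Q$ on the unit cube and, using a copy, $y$ does not occur in $w$. Guess $y$ and Booleans $b_0,b_1$, and check

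$$b_1\le y\le1-b_0,\qquad w-Qb_1\le y\le w+Qb_0 .$$

These conditions can be met exactly when $y=\operatorname{sat}(w)$. The verifier therefore accepts exactly when $\gamma\ge\Omega$, which is undecidable. Its registers do not depend on $\gamma$. ∎

With integer payments, a bounded amount of cash can no longer hold unbounded information. We store the information in unbounded arrears instead.

**Theorem 5.** *In the PP and AoN variants, Bankruptcy Minimization with $k=5$ is undecidable on recurring instances with a fixed number of banks and all debts equal to €1.*

*Proof.* The variants coincide on these instances, and all guesses are bits. Add banks $u_1,u_2,S_0,S_1,S_2$, and force each to be bankrupt at time 1, as we did for $v$. All other banks must then pay on time.

*Counter $i$* is the total arrears of $u_i$ to $C$. Let $\Gamma$ consist of the five new banks together with $C$ and $C'$. We maintain the following invariant between blocks: no bank of $\Gamma$ has cash, and each $u_i$ has arrears only to $C$. The first part holds because, in every block, $\Gamma$ receives from outside exactly what $C$ and $C'$ must pay to $Z$. The debts within $\Gamma$ will be acyclic, so no payment can be made there without cash. We add three instructions.

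*Increment.* The instruction $\mathrm{inc}(i)$ is the single debt $u_i\to C:1@1$. It cannot be paid, so counter $i$ increases by one.

*Conditional decrement.* The instruction $\mathrm{dec}(i,x)$ passes if counter $i$ is at least $x$, and subtracts $x$ from it. It takes two steps. The literal $1-x$ backs $C$ and the literal $x$ backs $C'$, both from step 1. Each of $C,C'$ owes $Z$ €1 at each step. We add $Z\to S_i:1@1$ and $Z\to S_0:1@2$, and a debt $1@1$ on each of

$$S_i\to u_i,\qquad S_i\to C',\qquad S_0\to C,\qquad S_0\to C'.$$

If $x=1$, the euro that $C$ needs at step 1 can only come from $S_i$ through $u_i$. So the counter was positive and falls by one. If $x=0$, the euro of $S_i$ must go to $C'$, and the counter is unchanged.

Conversely, route the euro of $S_i$ in this way, and let the true literal supply the other of $C,C'$ at step 1. At step 2, the false literal supplies the bank it backs and $S_0$ supplies the other.

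*Conditional zero test.* The instruction $\mathrm{zero}(i,x)$ passes if $x=0$ or counter $i$ is zero. It takes three steps, and $1-x$ backs $C'$ from step 2. The other debts are

$$Z\to u_i:1@1,\ 1@3;\qquad u_i\to C:1@[1,3];\qquad u_i\to C':1@[2,3];$$
$$C\to Z:1@3;\qquad C'\to Z:1@2,\ 1@3.$$

Each of $C,C'$ needs a euro from $u_i$, which receives only two. So the counter is unchanged, and $u_i$ ends without arrears to $C'$. If $x=1$, then $u_i$ must pay $C'$ at step 2, and so holds cash after step 1. As it does not withhold, the counter is zero.

Conversely, if $x=0$, let $u_i$ pay $C$ at step 1 and $C'$ at step 3, while the literal pays at step 2. If $x=1$ and the counter is zero, let $u_i$ pay $C'$ at step 2 and $C$ at step 3.

All three blocks preserve the invariant. So we again obtain a yes-instance exactly when the verifier accepts.

There is a fixed deterministic two-counter machine for which halting is undecidable, given the initial value of the first counter [15]. Each of its transitions increments a counter, decrements a positive counter, or confirms that a counter is zero. The halting state has no transitions.

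Our prologue sets the initial state and loads the input by increments. A check with $\theta=1$ is a clause, so the verifier can impose any Boolean relation on its registers. The loop guesses a transition leaving the current state. It sets bits $x_i,y_i,z_i$ saying, respectively, that this transition does not increment, does decrement, and does test counter $i$. For $i=1,2$ it executes

$$\mathrm{inc}(i),\qquad\mathrm{dec}(i,x_i),\qquad\mathrm{dec}(i,y_i),\qquad\mathrm{zero}(i,z_i),$$

and it then updates the state. This verifier accepts exactly when the machine does not halt. ∎

### 3.4 Upper bounds for queue rules

Under a queue rule, the division of a bank's arrears is determined by their total. This removes the memory used in Sections 3.1 and 3.2.

**Theorem 6.** *Every queue rule $\rho$ is monotone. Suppose also that $\rho$ is rational and that $\varphi(E,\cdot)$ is piecewise linear, with rational breakpoints and values computable from $E$ in polynomial time. Then Default($\rho$) is in NP, for both finite and recurring instances.*

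*Proof.* Let $D_v^t$ be the total of the debts of $v$ due by time $t$, and let $X_v^t$ be the total it has paid by then. If $u$ has paid $X$ in all, the rule determines the amount $f_{uv}(X)$ that has gone to $v$. The function $f_{uv}$ is non-decreasing and does not depend on when the payments were made. So the $\rho$-schedules correspond exactly to the non-decreasing sequences $X^1,X^2,\dots$ with

$$X_v^t=\min\Big(D_v^t,\ c_v^0+\sum_uf_{uv}(X_u^t)\Big)\qquad\text{for all }v,t.\tag{2}$$

For fixed $t$, the right-hand side is a monotone map of the box $\prod_v[0,D_v^t]$ to itself, or of its integer points if $\rho$ is integral. As in [2, 3], Tarski's theorem gives a least fixed point. The map increases with $t$ and with $c^0$, and hence so does this fixed point. The least fixed points therefore form a $\rho$-schedule whose cumulative payments lie below those of every other.

Consequently, we have a yes-instance exactly when, for some single $t$, the system (2) has a solution with $X_z^t<D_z^t$. It suffices to test the least solution, which increases with $c^0$. This proves monotonicity.

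For membership in NP, regard a finite instance as one with no repeated debts. Let $\Delta_{uv}$ be the amount due from $u$ to $v$ per period, and let $\Delta_u=\sum_v\Delta_{uv}$. The first default of $z$ occurs at one of its due dates. We may thus write $t=t'+n\Pi$, where $t'$ is a listed date, $n\ge0$ is an integer, and $n=0$ if $t'\le t_0$. Then $D_v^t=D_v^{t'}+n\Delta_v$.

Similarly, write $X_u^t=Y_u+n_u\Delta_u$, where $0\le Y_u\le D_u^{t_0+\Pi}$, $n_u\ge0$ is an integer, and $n_u=0$ if $Y_u<D_u^{t_0}$. Periodicity gives

$$f_{uv}(X_u^t)=f_{uv}(Y_u)+n_u\Delta_{uv}.$$

On the range of $Y_u$, the functions $f_{uv}$ have polynomially many linear pieces. Guess $t'$, the piece containing each $Y_u$, and the term attaining each minimum in (2). What remains is a mixed-integer linear system of polynomial size, over which we ask whether the maximum of $\min(1,D_z^t-X_z^t)$ is positive. A feasible rational mixed-integer linear program with bounded objective has an optimal solution of polynomial size [20, Section 4.8]. Such a solution is the required certificate. ∎

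## 4 Conclusion and open problems

Ordinary debts with due dates suffice for universal computation. Under proportional repayment, the source of this power is the dilution of old claims by new ones. Theorems 3 and 6 show that, among the rules of Definition 1, only queue rules retain the monotonicity of the single-date model. When fractional payments are scheduled freely, one late bank already makes the finite problem strongly NP-complete and the recurring problem undecidable.

Several questions remain.

- Is Default undecidable for seniority rules, or for proportional division with rounding? Theorem 3 gives only PSPACE-hardness.
- Can the NP bound for queue rules be improved to polynomial time when ties are split proportionally?
- Is the recurring FP problem decidable for $k=0$? Guesses and checks alone can iterate a scaled linear map and test the sign of a coordinate. A positive answer would therefore decide the Positivity Problem for rational linear recurrences [21].
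- How far can the 19 banks of Theorem 4 and the five bankruptcies of Theorem 5 be reduced?

## References

[1] T. Friedetzky, D. C. Kutner, G. B. Mertzios, I. A. Stewart, A. Trehan. Payment scheduling in the Interval Debt Model. arXiv:2403.02198, 2024.

[2] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47, 2001.

[3] P. Csóka, P. J.-J. Herings. Decentralized clearing in financial networks. *Management Science* 64, 2018.

[4] N. Bertschinger, M. Hoefer, D. Schmand. Strategic payments in financial networks. *ITCS*, 2020.

[5] S. Schuldenzucker, S. Seuken, S. Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, 2017.

[6] P. A. Papp, R. Wattenhofer. Sequential defaulting in financial networks. arXiv:2011.10485, 2020.

[7] H. Froese, M. Hoefer, L. Wilhelmi. Dynamic debt swapping in financial networks. arXiv:2302.11250, 2023.

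[8] A. Capponi, P.-C. Chen. Systemic risk mitigation in financial networks. *Journal of Economic Dynamics and Control* 58, 2015.

[9] M. Kusnetsov, L. A. M. Veraart. Interbank clearing in financial networks with multiple maturities. *SIAM Journal on Financial Mathematics* 10, 2019.

[10] T. Banerjee, A. Bernstein, Z. Feinstein. Dynamic clearing and contagion in financial networks. arXiv:1801.02091, 2018.

[11] G. C. Calafiore, G. Fracastoro, A. V. Proskurnikov. Clearing payments in dynamic financial networks. *Automatica* 158, 2023.

[12] M. Papachristou, S. Banerjee, J. Kleinberg. Dynamic interventions for networked contagions. arXiv:2205.13394, 2022.

[13] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[14] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

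[15] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] M. Hack. *Petri Net Languages*. Technical Report 159, MIT, 1976.

[17] D. Gamarnik, D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19, 2009.

[18] G. J. Chaitin. A theory of program size formally identical to information theory. *Journal of the ACM* 22, 1975.

[19] A. Itai. Two-commodity flow. *Journal of the ACM* 25, 1978.

[20] M. Conforti, G. Cornuéjols, G. Zambelli. *Integer Programming*. Springer, 2014.

[21] J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. *SODA*, 2014.
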